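\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\KLL}{\mathcal{KLL}}
\DeclareMathOperator{\dom}{dom}

\title{An elementary proof of two characterizations of\\ integral input-to-state stability for hybrid systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
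\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Liu and Russo on integral input-to-state stability (iISS) with respect to a compact set. It concerns finite-dimensional hybrid systems with closed flow and jump sets, outer semicontinuous and locally bounded flow and jump maps, and convex sets of velocities. For such systems, iISS is equivalent to 0-input uniform global asymptotic stability (0-UGAS) plus the uniform bounded energy bounded state (UBEBS) property, and also to $l$-local iISS plus $p$-practical iISS with $l>p$. The original proof rests on a converse Lyapunov theorem. The present one uses no Lyapunov function: both characterizations follow from one application of the Arzel\`a--Ascoli theorem and the pigeonhole principle.
\end{abstract}

\section{Introduction}

Systems whose state can both flow and jump arise from switching, impacts, sampling and logic-based control. The framework of \cite{GST12} treats them together as \emph{hybrid systems}, given by a differential inclusion and a difference inclusion, each restricted to its own set. The effect of inputs on such systems is commonly measured by \emph{input-to-state stability} \cite{S89}, which bounds the state by the amplitude of the input, or by \emph{integral input-to-state stability} (iISS) \cite{S98,ASW00a}, which bounds it by the energy of the input. Hybrid versions of these notions are studied in \cite{CT09} and \cite{NKG17}, respectively.

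For differential equations, Angeli, Sontag and Wang \cite{ASW00b} showed that iISS splits into two weaker properties: \emph{0-input uniform global asymptotic stability} (0-UGAS) and \emph{uniform bounded energy bounded state} (UBEBS). Liu and Russo \cite{LR24} extended this to hybrid systems under the standard regularity assumptions, and added a second characterization by local and practical iISS. Their proof, the only one we know for this class of systems, has nine lemmas. It starts from a smooth Lyapunov function, supplied by the converse theorem of \cite{CTG08} through results of \cite{NKG17}. It then adds a non-smooth value function, and returns to iISS through a non-smooth Lyapunov criterion and an $\epsilon$--$\delta$ characterization. The splitting of iISS has recently also been invoked for hybrid systems with memory \cite[Section 3.1]{WLR26}.

Proofs without Lyapunov functions are known in other settings. Haimovich and Mancilla-Aguilar gave one for switched and time-varying systems \cite{HM18}, which was later carried over to impulsive systems \cite{HM20} and to infinite-dimensional systems \cite{MRH22}. These proofs compare a forced trajectory with the unforced trajectory from the same initial state, using a Lipschitz condition on the flow or an assumed continuous dependence on the input. Such a comparison fails for hybrid systems, where an arbitrarily small input can trigger a jump that no unforced solution from that state makes.

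In this work we prove the full theorem of \cite{LR24} by replacing the comparison with a limit. For a suitable gain, pieces of solutions that have bounded length, stay in a compact set and have summable energies also have a common integrable bound on their velocities. They therefore accumulate at a 0-input solution, even if the amplitudes of the inputs are unbounded. This one fact yields both stability and attractivity, and it serves both characterizations. Only textbook real analysis and the separation of convex sets are used.

Several ingredients are borrowed. The choice of a gain dominating the growth of the flow map, and the plan of first removing the constant from the UBEBS estimate and then finding a window of small energy by the pigeonhole principle, come from \cite{HM18}. The limit argument adapts the convergence theorem for differential inclusions \cite{AC84} and the sequential compactness of hybrid solutions \cite{GT06} to inputs that are small only in energy. Obtaining stability from invariance and uniform attractivity is a familiar idea \cite[Chapter 7]{GST12}, and our intermediate conditions resemble those of \cite{MW18}. All the steps are proved here.

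Section~\ref{sec:prelim} fixes the setting and states the theorem. Section~\ref{sec:nec} extracts three conditions common to both characterizations, Section~\ref{sec:small} treats inputs of small energy, and Section~\ref{sec:proof} completes the proof. Section~\ref{sec:conclusion} closes with some comments.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

The Euclidean norm is $|\cdot|$, and $\sup\emptyset:=0$. The classes $\cK$, $\cK_\infty$ and $\KL$ have their usual meaning. We write $\beta\in\KLL$ if $\beta(\cdot,t,\cdot)$ and $\beta(\cdot,\cdot,j)$ belong to $\KL$ for all $t,j\geq0$. Such a function satisfies
\begin{equation}\label{eq:KLL}
\beta(r,t,j)\leq\max\big\{\beta(r,\tfrac{t+j}2,0),\,\beta(r,0,\tfrac{t+j}2)\big\}\to0\quad\text{as }t+j\to\infty .
\end{equation}

Throughout, $\cA$ is a nonempty compact subset of an open set $\cX\subset\R^n$, and $\omega:\cX\to\Rp$ is a proper indicator for $\cA$ on $\cX$. That is, $\omega$ is continuous, vanishes exactly on $\cA$, and tends to infinity as $x$ approaches the boundary of $\cX$ or $|x|\to\infty$. In particular, the sets $\B(\cA,r):=\{x\in\cX:\omega(x)\leq r\}$ are compact.

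\subsection{Hybrid systems}

We study the system
\begin{equation}\label{eq:H}
\cH:\quad\begin{cases}\dot x\in\cF(x,u),&(x,u)\in\cC,\\ x^+\in\cG(x,u),&(x,u)\in\cD,\end{cases}
\end{equation}
with state in $\cX$ and input in $\cU\subset\R^m$, under the \emph{Standing Assumptions} of \cite{LR24}:
\begin{itemize}
\item[A1] $\cU$ is closed, and $\cC$, $\cD$ are relatively closed in $\cX\times\cU$.
\item[A2] $\cF:\cC\rightrightarrows\R^n$ is outer semicontinuous and locally bounded, with nonempty convex values.
\item[A3] $\cG:\cD\rightrightarrows\cX$ is outer semicontinuous and locally bounded, with nonempty values.
\end{itemize}

A \emph{compact hybrid time domain} is a set $\bigcup_{j=0}^J[t_j,t_{j+1}]\times\{j\}$ with $0=t_0\leq\dots\leq t_{J+1}$. A \emph{hybrid time domain} is a subset of $\Rp\times\N$ whose truncation at any of its points is of this form. Its points $a=(t,j)$ are ordered by $\bar a:=t+j$. Since $\bar a$ varies continuously during flows and increases by $1$ at jumps, we have:
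\begin{equation}\label{eq:gap}
\text{if }\bar a\leq s\leq\bar b,\text{ then the domain has a point }h\text{ with }a\leq h\leq b\text{ and }\bar h\in[s,s+1).
\end{equation}

Let $x$ and $u$ be functions on a common hybrid time domain, with values in $\cX$ and $\cU$. Assume that each $x(\cdot,j)$ is locally absolutely continuous, and that each $u(\cdot,j)$ is measurable and locally essentially bounded. Let $\Gamma(u):=\{(t,j)\in\dom u:(t,j+1)\in\dom u\}$. We call $(x,u)$ a \emph{solution pair} if
\begin{itemize}
\item for each $j$ and almost all $t$ with $(t,j)\in\dom x$, we have $(x(t,j),u(t,j))\in\cC$ and $\dot x(t,j)\in\cF(x(t,j),u(t,j))$;
\item for each $(t,j)\in\Gamma(u)$, we have $(x(t,j),u(t,j))\in\cD$ and $x(t,j+1)\in\cG(x(t,j),u(t,j))$.
\end{itemize}
If these conditions hold with $u\equiv0$, then $x$ is a \emph{0-input solution}. For $\gamma\in\cK$ and $a=(t',j')\leq b=(t,j)$ in $\dom u$, the \emph{energy} of $u$ between $a$ and $b$ is
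\[
\|u\|^\gamma_{[a,b]}:=\int_{t'}^t\gamma(|u(s,i(s))|)\,\mathrm ds+\sum_{h\in\Gamma(u),\ a\leq h\leq b}\gamma(|u(h)|),
\]
where $i(s)$ is the index with $(s,i(s))\in\dom u$, which is unique for almost all $s$. The energy is finite for every $\gamma$. We write $\|u\|^\gamma_{(t,j)}:=\|u\|^\gamma_{[(0,0),(t,j)]}$.

\subsection{Stability definitions}

All properties are with respect to $\cA$. Each estimate is required at every $(t,j)\in\dom x$, and $x_0:=x(0,0)$. Solutions need not be unique or complete.

\begin{defn}
Let $p\geq0$. The system $\cH$ is \emph{$p$-practically iISS} if there are $\beta\in\KLL$, $\chi\in\cK_\infty$ and $\gamma\in\cK$ such that all solution pairs satisfy
\begin{equation}\label{eq:iISS}
\omega(x(t,j))\leq\beta(\omega(x_0),t,j)+\chi\big(\|u\|^\gamma_{(t,j)}\big)+p.
\end{equation}
It is \emph{iISS} if this holds with $p=0$. For $l>0$, it is \emph{$l$-locally iISS} if such an estimate with $p=0$ holds for all solution pairs with $\omega(x_0)\leq l$ and $\sup_{(t,j)\in\dom u}\|u\|^\gamma_{(t,j)}\leq l$.
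\end{defn}

\begin{defn}
The system $\cH$ is \emph{0-UGAS} if there is $\beta\in\KLL$ such that all 0-input solutions satisfy $\omega(x(t,j))\leq\beta(\omega(x_0),t,j)$.
\end{defn}

\begin{defn}
The system $\cH$ is \emph{UBEBS} if there are $\alpha,\kappa\in\cK_\infty$, $\gamma\in\cK$ and $c>0$ such that all solution pairs satisfy
\begin{equation}\label{eq:UBEBS}
\alpha(\omega(x(t,j)))\leq\kappa(\omega(x_0))+\|u\|^\gamma_{(t,j)}+c.
\end{equation}
\end{defn}

\begin{rem}[Conventions]
(i) One usually also requires $(x_0,u(0,0))\in\cC\cup\cD$. Omitting this changes none of the properties. It is automatic for a pair that starts with a jump. A pair that starts by flowing meets it once $u(0,0)$ is replaced by a suitable cluster point of $u(t,0)$ as $t\downarrow0$, because $\cC$ is closed, and this does not affect the energy. Pairs with a one-point domain satisfy all the estimates once $\beta$ and $\kappa$ are enlarged.

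(ii) The definitions in \cite{LR24} are worded for solutions that are maximal for the given input. As a solution shares its domain with its input, we read them as estimates along all solution pairs. In particular, estimates for $u\equiv0$ concern all 0-input solutions, as the use of \cite{CTG08} in \cite{LR24} requires. If for general inputs one prefers to keep only the pairs that admit no extension at all, our derivation of iISS applies unchanged to these pairs, since their tails admit no extension either.
\end{rem}

The result to be proved is the following.

\begin{thm}[Liu and Russo \cite{LR24}]\label{thm:main}
Under the Standing Assumptions, the following are equivalent:
\begin{enumerate}
\item[1)] $\cH$ is iISS.
\item[2)] $\cH$ is 0-UGAS and UBEBS.
\item[3)] $\cH$ is $l$-locally iISS and $p$-practically iISS for some $l>p\geq0$.
\end{enumerate}
\end{thm}

If 1) holds, then 3) holds with $p=0$ and any $l>0$, and setting $u\equiv0$ gives 0-UGAS. Moreover, \eqref{eq:UBEBS} holds with $\alpha(r):=\chi^{-1}(r/2)$ and $\kappa(r):=r+\chi^{-1}(\beta(r,0,0))$. It remains to derive 1) from 2) and from 3), which we do simultaneously.

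\section{Necessary conditions common to both characterizations}\label{sec:nec}

\begin{lem}\label{lem:P}
Each of 2) and 3) in Theorem~\ref{thm:main} implies the following properties.
\begin{itemize}
\item[P1] There is $\gamma_0\in\cK$ such that, for each $r\geq0$, the values $\omega(x(t,j))$ are bounded over all solution pairs and hybrid times with $\omega(x_0)\leq r$ and $\|u\|^{\gamma_0}_{(t,j)}\leq r$.
\item[P2] Every 0-input solution that starts in $\cA$ stays in $\cA$.
\item[P3] For all $R\geq0$ and $\epsilon>0$ there is $T>0$ such that every 0-input solution with $\omega(x_0)\leq R$ satisfies $\omega(x(t,j))\leq\epsilon$ whenever $t+j\geq T$.
\end{itemize}
\end{lem}

\begin{proof}
Under 2), P1 follows from UBEBS, while P2 and P3 follow from 0-UGAS and \eqref{eq:KLL}.

Under 3), P1 follows from practical iISS and P2 from local iISS. For P3, let $\beta_1$ and $\beta_2$ be the functions in the practical and the local estimate. By \eqref{eq:KLL}, choose $T_1,T_2>0$ such that $\beta_1(R,t,j)\leq l-p$ for $t+j\geq T_1$ and $\beta_2(l,t,j)\leq\epsilon$ for $t+j\geq T_2$. If $t+j\geq T:=T_1+T_2+1$, then \eqref{eq:gap} gives $h\in\dom x$ with $\bar h\in[T_1,T_1+1)$. The practical estimate gives $\omega(x(h))\leq l$, and the local estimate, restarted at $h$, gives $\omega(x(t,j))\leq\epsilon$.
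\end{proof}

From now on we assume only the Standing Assumptions and P1--P3.

\section{Inputs of small energy}\label{sec:small}

We first fix the gain. By A1 and A2, the nondecreasing function
\[
N(r):=\sup\{|f|:\ f\in\cF(x,u),\ (x,u)\in\cC,\ \omega(x)\leq r,\ |u|\leq r\}
\]
is finite. Put $\gamma(s):=\gamma_0(s)+\int_0^sN(\theta+1)\,\mathrm d\theta$. Then $\gamma\in\cK$, and $\gamma(s)\geq N(s)$ for $s\geq1$. Considering the cases $|u|\leq R+1$ and $|u|>R+1$, we obtain, with $c_R:=1+N(R+1)$,
\begin{equation}\label{eq:growth}
|f|\leq c_R\big(1+\gamma(|u|)\big)\quad\text{whenever }(x,u)\in\cC,\ \omega(x)\leq R,\ f\in\cF(x,u).
\end{equation}

A \emph{segment} $\sigma=(x,u,a,b)$ is a solution pair together with two hybrid times $a\leq b$ in its domain. Its initial level, final level, length and energy are
\[
\omega_-(\sigma):=\omega(x(a)),\quad\omega_+(\sigma):=\omega(x(b)),\quad\ell(\sigma):=\bar b-\bar a,\quad E(\sigma):=\|u\|^\gamma_{[a,b]}.
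\]
We say that $\sigma$ \emph{lies in} a set if $x(h)$ belongs to that set for all $a\leq h\leq b$. Subsegments are obtained by shrinking $[a,b]$. The energies of pairwise disjoint subsegments add up to at most $E(\sigma)$.

\begin{lem}\label{lem:limit}
Let $\sigma_k$ be segments of bounded length that lie in $\B(\cA,R)$ and satisfy $E(\sigma_k)\to0$. Then there are a 0-input solution $y$ and $(t,J)\in\dom y$ such that, along a subsequence,
\[
\omega_-(\sigma_k)\to\omega(y(0,0)),\qquad\omega_+(\sigma_k)\to\omega(y(t,J)),\qquad\ell(\sigma_k)\to t+J.
\]
\end{lem}

\begin{proof}
Let $S$ bound the lengths, and shift each segment so that it starts at $(0,0)$. Passing to a subsequence, we may assume that $\sum_kE(\sigma_k)<\infty$, that $\sigma_k$ occupies $\bigcup_{j=0}^J[t_j^k,t_{j+1}^k]\times\{j\}$ with $J$ independent of $k$, and that $t_j^k\to t_j$ for each $j$.

\emph{Flows.} Fix $j$. Let $\xi_k$ and $\nu_k$ be the state and the input of $\sigma_k$ on its $j$th interval $[t_j^k,t_{j+1}^k]$. Extend $\xi_k$ continuously to $[0,S]$ by constants, and extend $\nu_k$ by zero. The function
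\[
g:=c_R\Big(1+\sum_k\gamma(|\nu_k|)\Big)
\]
is integrable on $[0,S]$, because the energies are summable. Hence $\nu_k\to0$ almost everywhere. By \eqref{eq:growth}, $|\dot\xi_k|\leq g$ almost everywhere for every $k$. By the Arzel\`a--Ascoli theorem, along a further subsequence the $\xi_k$ converge uniformly to some $y_j:[0,S]\to\B(\cA,R)$. The limit satisfies $|y_j(t)-y_j(s)|\leq\int_s^tg$ for $s<t$, so it is absolutely continuous.

For almost every $t\in(t_j,t_{j+1})$, the flow conditions hold at $t$ for all large $k$, and $(\xi_k(t),\nu_k(t))\to(y_j(t),0)$. By A1 and A2, $(y_j(t),0)\in\cC$, and every cluster point of the bounded sequence $\dot\xi_k(t)$ belongs to $\cF(y_j(t),0)$. For $v\in\mathbb Q^n$, Fatou's lemma with the majorant $|v|g$ gives
\[
\langle v,y_j(t)-y_j(s)\rangle\leq\int_s^t\limsup_k\langle v,\dot\xi_k\rangle\qquad(s<t).
\]
Differentiating, we find that for almost every $t\in(t_j,t_{j+1})$ and all $v\in\mathbb Q^n$,
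\[
\langle v,\dot y_j(t)\rangle\leq\limsup_k\langle v,\dot\xi_k(t)\rangle\leq\max_{f\in\cF(y_j(t),0)}\langle v,f\rangle .
\]
Since $\cF(y_j(t),0)$ is compact and convex, it contains $\dot y_j(t)$.

\emph{Jumps.} Carry out this extraction for $j=0,\dots,J$, and set $y(t,j):=y_j(t)$ for $t\in[t_j,t_{j+1}]$. By uniform convergence, the states of $\sigma_k$ at the two ends of its $j$th interval tend to $y(t_j,j)$ and $y(t_{j+1},j)$. The inputs at the jumps tend to $0$, because their images under $\gamma(|\cdot|)$ are at most $E(\sigma_k)$. By A1 and A3, for $j<J$ we get $(y(t_{j+1},j),0)\in\cD$ and $y(t_{j+1},j+1)\in\cG(y(t_{j+1},j),0)$. Thus $y$ is a 0-input solution, and the three limits hold with $t:=t_{J+1}$.
\end{proof}

The next lemma says that P2 and P3 survive inputs of small energy.

\begin{lem}\label{lem:key}
For all $R\geq0$ and $\epsilon>0$ there are $T,\delta>0$ with the following property. If a segment $\sigma$ lies in $\B(\cA,R)$, has $E(\sigma)\leq\delta$, and satisfies $\omega_-(\sigma)\leq\delta$ or $\ell(\sigma)\geq T$, then $\omega_+(\sigma)\leq\epsilon$.
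\end{lem}

\begin{proof}
Take $T$ from P3 for $R$ and $\epsilon/2$. Suppose that for each $k\geq1$ the claim with $\delta=1/k$ fails for some segment $\sigma_k$. If $\ell(\sigma_k)>T+1$, use \eqref{eq:gap} to replace $\sigma_k$ by a final subsegment with length in $[T,T+1]$, which is still a counterexample. Lemma~\ref{lem:limit} now gives a 0-input solution $y$ with $\omega(y(0,0))\leq R$ and $\omega(y(t,J))\geq\epsilon$, such that $y(0,0)\in\cA$ or $t+J\geq T$. The first case contradicts P2, and the second contradicts the choice of $T$.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:P}, it suffices to derive iISS from P1--P3.

\emph{Step 1: the function $\chi$.} Define
\[
M(r):=\sup\{\omega_+(\sigma):\ \omega_-(\sigma)\leq r,\ E(\sigma)\leq r\}.
\]
This function is nondecreasing, and it is finite by P1, time invariance and $\gamma\geq\gamma_0$. A segment with $\omega_-(\sigma)\leq r$ and $E(\sigma)\leq r$ lies in $\B(\cA,M(r))$, since its initial subsegments obey the same two bounds. Lemma~\ref{lem:key} with $R=M(1)$ therefore shows that $M(r)\to0$ as $r\to0$. Hence $\chi(r):=r+\int_1^2M(\theta r)\,\mathrm d\theta$ is of class $\cK_\infty$ and dominates $M$. Every segment thus satisfies
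\begin{equation}\label{eq:UGS}
\omega_+(\sigma)\leq\max\{\chi(\omega_-(\sigma)),\,\chi(E(\sigma))\}.
\end{equation}

\emph{Step 2: the transient.} For $r\geq0$ and $\tau\in\R$ define
\[
\psi(r,\tau):=\sup\{\omega_+(\sigma):\ \omega_+(\sigma)>\chi(E(\sigma)),\ \omega_-(\sigma)\leq r,\ \ell(\sigma)\geq\tau\}.
\]
It is nondecreasing in $r$ and nonincreasing in $\tau$. By its very definition, all solution pairs satisfy
\begin{equation}\label{eq:almost}
\omega(x(t,j))\leq\max\big\{\psi(\omega(x_0),t+j),\ \chi\big(\|u\|^\gamma_{(t,j)}\big)\big\}.
\end{equation}
We claim that $\psi(r,\tau)\leq\chi(r)$, and that $\psi(r,\tau)\to0$ as $\tau\to\infty$.

Let $\sigma=(x,u,a,b)$ be one of the segments in the supremum. Applying \eqref{eq:UGS} to its subsegment from $h$ to $b$ gives
\begin{equation}\label{eq:every}
\chi(E(\sigma))<\omega_+(\sigma)\leq\chi(\omega(x(h)))\qquad\text{for all }a\leq h\leq b.
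\end{equation}
The choice $h=a$ proves the first claim. It also gives $E(\sigma)<r$, so $\sigma$ lies in $\B(\cA,M(r))$.

Given $\epsilon>0$, take $T$ and $\delta$ from Lemma~\ref{lem:key} with $R=M(r)$, and let $q$ be an integer greater than $r/\delta$. Suppose that $\tau\geq q(T+2)$. By \eqref{eq:gap}, $\sigma$ has $q$ pairwise disjoint subsegments of length at least $T$, one within each of the ranges $\bar h-\bar a\in[i(T+2),(i+1)(T+2))$, $0\leq i<q$. One of them has energy at most $r/q<\delta$. By Lemma~\ref{lem:key}, it ends at a time $h$ with $\omega(x(h))\leq\epsilon$, and \eqref{eq:every} gives $\omega_+(\sigma)\leq\chi(\epsilon)$. Hence $\psi(r,\tau)\leq\chi(\epsilon)$, which proves the second claim.

\emph{Step 3: the function $\beta$.} Being locally bounded and monotone in each variable, $\psi$ is integrable on rectangles. Set $\tilde\beta(0,\tau):=0$ and
\[
\tilde\beta(r,\tau):=re^{-\tau}+\frac1r\int_r^{2r}\!\!\int_{\tau-1}^{\tau}\psi(\rho,s)\,\mathrm ds\,\mathrm d\rho\qquad(r>0,\ \tau\geq0).
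\]
The average is continuous for $r>0$, has the same monotonicity as $\psi$, and lies between $\psi(r,\tau)$ and $\psi(2r,\tau-1)$. By the two claims of Step 2, $\tilde\beta\in\KL$ and $\tilde\beta\geq\psi$. So $\beta(r,t,j):=\tilde\beta(r,t+j)$ is of class $\KLL$, and \eqref{eq:almost} yields \eqref{eq:iISS} with $p=0$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:conclusion}

Under the Standing Assumptions, and for a compact set $\cA$, we have obtained both characterizations of iISS in \cite{LR24} from a single limit argument. The proof also shows that iISS is equivalent to P1--P3. The inequality $l>p$ enters only in the verification of P3, and an example in \cite{LR24} shows that it cannot be dropped.

The gain $\gamma$ was used only through $\gamma\geq\gamma_0$ and \eqref{eq:growth}. Hence, for a 0-UGAS system satisfying the Standing Assumptions, any $\gamma\in\cK$ that satisfies \eqref{eq:UBEBS}, and satisfies \eqref{eq:growth} with some constants $c_R$, can serve in the iISS estimate. This is the hybrid counterpart of the statement on gains in \cite[Theorem 1]{HM18}, and it places no growth condition on the jump map.

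The argument has two limitations. It gives no rate of decay, since $\delta$ in Lemma~\ref{lem:key} is found by contradiction. It also relies on the compactness of $\B(\cA,R)$, so it does not cover unbounded sets $\cA$ or hybrid systems with memory. Extending Lemma~\ref{lem:limit} to the latter is a natural next question.

\begin{thebibliography}{99}

\bibitem{ASW00a}
D.~Angeli, E.~D. Sontag, and Y.~Wang.
A characterization of integral input-to-state stability.
\emph{IEEE Trans. Automat. Control}, 45:1082--1097, 2000.

\bibitem{ASW00b}
D.~Angeli, E.~D. Sontag, and Y.~Wang.
Further equivalences and semiglobal versions of integral input to state stability.
\emph{Dynamics and Control}, 10:127--149, 2000.

\bibitem{AC84}
J.-P. Aubin and A.~Cellina.
\emph{Differential Inclusions}. Springer, 1984.

\bibitem{CT09}
C.~Cai and A.~R. Teel.
Characterizations of input-to-state stability for hybrid systems.
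\emph{Systems Control Lett.}, 58:47--53, 2009.

\bibitem{CTG08}
C.~Cai, A.~R. Teel, and R.~Goebel.
Smooth Lyapunov functions for hybrid systems, Part II: (Pre)asymptotically stable compact sets.
\emph{IEEE Trans. Automat. Control}, 53:734--748, 2008.

\bibitem{GST12}
R.~Goebel, R.~G. Sanfelice, and A.~R. Teel.
\emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.

\bibitem{GT06}
R.~Goebel and A.~R. Teel.
Solutions to hybrid inclusions via set and graphical convergence with stability theory applications.
\emph{Automatica}, 42:573--587, 2006.

\bibitem{HM18}
H.~Haimovich and J.~L. Mancilla-Aguilar.
A characterization of integral ISS for switched and time-varying systems.
\emph{IEEE Trans. Automat. Control}, 63:578--585, 2018. arXiv:1702.00057.

\bibitem{HM20}
H.~Haimovich and J.~L. Mancilla-Aguilar.
Strong ISS implies strong iISS for time-varying impulsive systems.
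\emph{Automatica}, 122, 2020. arXiv:1909.00858.

\bibitem{LR24}
S.~Liu and A.~Russo.
Further characterizations of integral input-to-state stability for hybrid systems.
\emph{Automatica}, 163:111484, 2024. arXiv:2212.07011.

\bibitem{MRH22}
J.~L. Mancilla-Aguilar, J.~E. Rojas-Ruiz, and H.~Haimovich.
Characterization of integral input-to-state stability for nonlinear time-varying systems of infinite dimension.
arXiv:2205.15993, 2022.

\bibitem{MW18}
A.~Mironchenko and F.~Wirth.
Characterizations of input-to-state stability for infinite-dimensional systems.
\emph{IEEE Trans. Automat. Control}, 63:1692--1707, 2018.

\bibitem{NKG17}
N.~Noroozi, A.~Khayatian, and R.~Geiselhart.
A characterization of integral input-to-state stability for hybrid systems.
\emph{Math. Control Signals Systems}, 29, 2017. arXiv:1606.07508.

\bibitem{S89}
E.~D. Sontag.
Smooth stabilization implies coprime factorization.
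\emph{IEEE Trans. Automat. Control}, 34:435--443, 1989.

\bibitem{S98}
E.~D. Sontag.
Comments on integral variants of ISS.
\emph{Systems Control Lett.}, 34:93--100, 1998.

\bibitem{WLR26}
W.~Wang, N.~Li, and W.~Ren.
A characterization of integral input-to-state stability for hybrid systems with memory.
arXiv:2604.21542, 2026.

\end{thebibliography}

\end{document}
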